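# Unbiased Polynomial-Time Sampling from Higher-Order Dependency Models with Bounded Scores and Valence

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-projective dependency trees can be sampled exactly and efficiently when the weight of a tree is a product of edge weights. Higher-order models also score siblings, grandparents or valence. Inference in them is NP-hard in general and is usually done with heuristics.

We show that hardness of sampling needs large scores or large valence. Suppose that each of $n$ words has at most $\Delta\ge2$ dependents, and has a score that lies in an interval of length $B$ and depends arbitrarily on its descendants down to depth $k$. For fixed $\Delta$ and $k$ we give an unbiased sampler with expected polynomial running time. It works for every constant $B$, and up to $B=c_k\log n$ for a constant $c_k>0$. It also yields an approximation scheme for the partition function. Unless $\mathrm{NP}=\mathrm{RP}$, this range is optimal up to a constant factor. Without a valence bound, the two standard second-order models differ. Sibling models with any constant score range can be sampled in polynomial time with error $n^{-\omega(1)}$, while sampling from grandparent models is NP-hard at some constant score range. The results are asymptotic and the constants are large.

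## 1 Introduction

A probabilistic dependency parser gives a weight to every tree over the words of a sentence. In a *first-order* model this weight is a product of edge weights, and inference over non-projective trees is well understood. There are efficient algorithms for the best tree (Stanojević and Cohen, 2021), for marginals (Koo et al., 2007) and for unbiased samples (Zmigrod et al., 2021; Stanojević, 2022). All of them respect the requirement that ROOT has a single dependent.

First-order models cannot express that a verb takes one subject, or that the object of a preposition affects where the preposition attaches. *Higher-order* models do this by scoring larger pieces of the tree. They are regarded as intractable in the non-projective case, because finding their best tree is NP-hard (McDonald and Pereira, 2006; McDonald and Satta, 2007). Stanojević (2022) lists sampling from them among the limitations of that work.

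Hardness of finding the best tree does not settle the question. Rescaling the scores leaves the best tree unchanged, but it changes the distribution. So we ask how large the scores can be before sampling becomes hard. For spin systems on graphs of bounded degree, hardness begins at a constant interaction strength (Sly and Sun, 2014). One might expect the same for trees of bounded valence. We show that this does not happen.

Our contributions are the following.

1. For any fixed valence bound $\Delta\ge2$ and any fixed depth of the factors, we give an unbiased sampler with expected polynomial running time. The scores may range over any interval of constant length, or of length a small multiple of $\log n$. The partition function can be approximated under the same conditions (Theorem 1).
2. At a larger multiple of $\log n$, even rough sampling is NP-hard (Theorem 2).
3. For sibling models with constant score range, the valence bound can be dropped at the price of an error $n^{-\omega(1)}$ (Theorem 3). For grandparent models it cannot be dropped unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

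The sampler cuts the tree at random into pieces whose weights multiply. The ways of joining the pieces can be counted exactly, which takes care of acyclicity and the single root. The pieces then interact mainly by competing for words. This competition is strong, but its leading term has a sign that can only help a Gibbs sampler to mix.

## 2 Higher-Order Distributions over Dependency Trees

A sentence has words $1,\dots,n$, and ROOT has index $0$. Trees are unlabelled and their edges may cross.

A **dependency tree** gives every word one head, has no cycles, and has exactly one word whose head is ROOT.

The **valence** of a word is the number of its dependents. We write $D_\Delta$ for the set of dependency trees in which all valences are at most $\Delta$.

The **pattern** $t[v]$ of a node $v$ in a tree $t$ consists of $v$, its descendants at most $k$ edges below it, and the edges among them.

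A **model of depth $k\ge1$ and range $B$** has a rational-valued factor $g_v$ for every node, with $1\le g_v\le e^B$. It defines

$$\phi(t)=\prod_{v=0}^n g_v(t[v]),\qquad Z=\sum_{t\in D_\Delta}\phi(t),\qquad p(t)=\frac{\phi(t)}{Z}\quad(t\in D_\Delta).$$

The scores are the numbers $\ln g_v$. Only the length of the interval that contains them matters. Edge, sibling and valence scores have depth $1$. The grandparent and grand-sibling scores of Carreras (2007) and Koo and Collins (2010) have depth $2$.

The **input** gives each $g_v$ as a deterministic weighted finite automaton. The automaton reads a pattern as a bracketed string, with dependents in sentence order. We require the bounds on $g_v$ also for patterns that repeat a word, although siblings are always distinct. A table is a special case: store it in a trie and give the value $1$ to patterns with repetitions. For fixed $\Delta$ and $k$ the table has polynomial size, so any polynomial-time scoring function is allowed. We write $L\ge n$ for the input size in bits.

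The **error** of a sampler is the total variation distance between its output and $p$. The sampler is **unbiased** if the error is zero. We use draws from explicit rational distributions, each of which takes expected polynomial time with fair coins. We use the same symbol for a weight function and for the distribution proportional to it, and write $(m)_j=m(m-1)\cdots(m-j+1)$.

## 3 Previous Work on Sampling

### 3.1 Dependency Trees

The first-order samplers of Zmigrod et al. (2021) and Stanojević (2022) extend the random walks of Wilson (1996) and the determinant method of Colbourn et al. (1996). Both methods need the weight to factor over edges.

Higher-order non-projective models have been handled with Gibbs sampling (Nakagawa, 2007), belief propagation (Smith and Eisner, 2008), dual decomposition (Koo et al., 2010) and randomized hill climbing (Zhang et al., 2014). These works give no polynomial bound on the time needed to sample accurately, and we know of no earlier bound for the models of §2.

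### 3.2 Related Problems and Techniques

The closest counting results concern matchings and Hamiltonian cycles. Dyer et al. (1998) approximately count Hamiltonian cycles in dense graphs. Barvinok (2017) and Yi (2026) deterministically approximate permanents and hafnians whose entries lie within any constant ratio. For three-dimensional permanents, where the factors involve triples, Barvinok's quasi-polynomial algorithm needs a ratio below $1+\sqrt2$. These results do not treat overlapping factors on a tree of unknown shape.

We use several known ideas. Our random cut is an auxiliary-variable construction in the style of Edwards and Sokal (1988), and we count completions of a forest as Pitman (1999) does. We bound a spectral gap by the Bochner method (Boudou et al., 2006; see Chen and Liu, 2026, for Gibbs updates). That positive semidefinite repulsion helps mixing has been used by Kondratiev et al. (2013), Wang (2024), Chen et al. (2025) and Göbel et al. (2026). Lemma 7 is a version of this principle for large disjoint blocks. We also use simulated tempering (Marinari and Parisi, 1992), and we remove a tiny bias by a rarely executed exhaustive computation, as in Göbel et al. (2024).

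## 4 Sampling with Bounded Valence

In §4.1 we rewrite $p$ as a distribution over forests. In §4.2 and §4.3 we reduce to forests with small components, and in §4.4 we sample those. The result is Theorem 1 in §4.5. Up to that point we assume

$$\Delta\ge2,\qquad k\,(B+\Delta^k)\le\tfrac1{1000}\ln n. \tag{1}$$

We take $n$ larger than an absolute constant, since otherwise all trees can be listed. Put $r=\lceil n^{1/100}\rceil$. By (1), every fixed power of $\Delta$ is $o(r)$.

We also assume $g_0=1$. To restore the ROOT factor, accept each sampled tree with probability $g_0(t[0])/n$, which lies in $[1/n,1]$.

### 4.1 Tree Distributions in Forest Form

Give every word $\Delta$ ordered *slots*, and add $(\Delta-1)n+1$ distinct *blanks*, which have no slots. Words and blanks together form $\Delta n+1$ *items*.

A **forest** marks each word as *open* or *closed*. It puts one item in every slot of every closed word, using no item twice and creating no cycle. The slots of open words are empty. A forest $F$ with $\ell=\ell(F)$ open words has $\Delta\ell+1$ components. A **full tree** is a forest with $\ell=0$.

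Erasing the blanks and the slot order of a full tree gives a tree in $D_\Delta$. For a word $v$ with $j_v$ words in its slots, define

$$G_v=2g_v\,\frac{\Delta^{j_v}}{(\Delta)_{j_v}}\in[2,\,2e^{B+\Delta}].$$

A full tree $\tau$ has weight $G(\tau)=\prod_vG_v$. The number of full trees that give a particular $t$ is proportional to $\prod_v(\Delta)_{j_v}$, and $\sum_vj_v=n-1$. So a sample from $G$ gives a sample from $p$.

Let $W_v$ be the set of words fewer than $k$ edges below $v$, including $v$. For a set $A$ of words, let $W_A=\bigcup_{v\in A}W_v$.

> **Algorithm 1: Cut**$(\tau)$
> 1. Put each word $v$ in a set $A$ independently with probability $1-1/G_v$.
> 2. Open each word outside $W_A$ independently with probability $1/2$, emptying its slots.
> 3. Return the resulting forest.

Call a word $v$ *visible* in a forest if all words of $W_v$ are closed. The forest then determines $G_v$. Define

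$$\omega(F)=\sum_{A\subseteq\{\text{visible words}\}}2^{|W_A|}\prod_{v\in A}(G_v-1),\qquad \nu(F)=(\Delta\ell)!\;\omega(F). \tag{2}$$

The sum can be computed in polynomial time by a recursion over each component that remembers the distance to the nearest ancestor in $A$.

**Lemma 1.**

*(a) If $\tau\sim G$, then $F=\mathrm{Cut}(\tau)$ has distribution $\nu$. Given $F$, the tree $\tau$ is uniform among the full trees that contain $F$, and it can be sampled in polynomial time.*

*(b) The weight $\omega$ is a product over components, and an isolated item has weight $1$. Opening one word, or replacing one item of a component by another item of the same kind, changes $\omega$ by a factor of at most $r/4$.*

*Proof.* (a) Summing over $A$ shows that Cut returns $F\subseteq\tau$ with probability $\omega(F)/(2^nG(\tau))$. So the joint probability of $\tau$ and $F\subseteq\tau$ is proportional to $\omega(F)$.

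To complete $F$, visit its empty slots in a fixed order and fill each with the root of a different current component. There are $\Delta\ell,\Delta\ell-1,\dots,1$ choices, and each completion arises once. This proves (a), and uniform choices give a uniform completion.

(b) Each $W_v$ lies in one component, so $\omega$ is a product. Let $Q=2e^{B+\Delta}$. Then $1\le G_v-1\le Q$ and $|W_v|\le\Delta^k$.

Opening a word makes at most $k$ words invisible. Removing one of them from $A$ divides a term of (2) by at most $Q2^{\Delta^k}$. So $\omega$ decreases by a factor of at most $(1+Q2^{\Delta^k})^k$. Replacing an item affects at most $k+1$ factors $G_v$. In both cases the change is at most

$$(1+Q2^{\Delta^k})^{k+1}\le e^{6k(B+\Delta^k)}\le n^{0.006}\le r/4.\qquad\blacksquare$$

### 4.2 Step 1: Regular Forests

A forest is **regular** if it has at least $n/r^2$ isolated words, at least $n/r^2$ isolated blanks, and no downward path of $r^2$ edges. Opening words preserves regularity.

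**Lemma 2.** *For every full tree $\tau$, the forest $\mathrm{Cut}(\tau)$ is regular with probability at least $1/2$.*

*Proof.* By Lemma 1, each word is open with probability at least $1/(1+r/4)\ge2/r$, whatever the state of the other words. By revealing the words one at a time, we can couple the open set so that it contains a set chosen by independent coins of bias $2/r$. It suffices to treat that case.

A word is isolated if it and its head are open. A blank is isolated if its head is open. Both counts have mean at least $4n/r^2$. One coin changes either count by at most $\Delta+1$, so their variances are $O(\Delta^2n)$. By Chebyshev's inequality both counts are at least $n/r^2$ with probability $1-o(1)$.

A downward path of $r^2$ edges survives with probability at most $(\Delta n+1)(1-2/r)^{r^2}=o(1)$. $\blacksquare$

The bound holds for every $\tau$, so conditioning on regularity can be undone.

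**Lemma 3.** *Let $(X,Y)$ be random and let $E$ be an event determined by them, with $\Pr[E\mid X=x]\ge1/2$ for all $x$. Consider this update: draw $Y$ given $X$, and if $E$ holds, replace $X$ by a fresh sample from its distribution given $E$. After $T$ updates from any start, the result is within $2^{-T}$ of the distribution of $X$.*

*Proof.* The distribution of $X$ is stationary, because it equals $\Pr[X=\cdot\,,\ \text{not }E]+\Pr[E]\Pr[X=\cdot\mid E]$. Two runs can be coupled so that in each update they take the same fresh sample with probability at least $1/2$. $\blacksquare$

Take $X=\tau$, $Y=\mathrm{Cut}(\tau)$, and let $E$ be regularity. By Lemmas 1–3 it suffices to sample from $\nu$ restricted to regular forests.

### 4.3 Step 2: Small Forests

A regular forest is **small** if every component has at most $r^9$ items. Cutting a bushy tree rarely gives a small forest, so Lemma 3 does not apply here. We instead split large components by a fixed rule and run that rule backwards.

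Call an item *heavy* if its subtree has at least $r^6$ items. A *tip* is a heavy item with no heavy child. Let $q=51$. In a regular forest, a component with fewer than $q$ tips has at most $qr^2$ heavy items. It therefore has at most $qr^2(1+\Delta r^6)\le r^9$ items.

Let $F$ be regular but not small. Choose $q$ tips of one component by a fixed rule. A *fork* is a word with at least two children whose subtrees contain chosen tips. There are $b$ forks, with $1\le b<q$. List them in a fixed way as $u_1,\dots,u_b$, where $u_1$ is the ancestor of all the others. Let $\mathrm{Split}(F)$ be $F$ with the forks opened. This forest is regular and has fewer closed words, so repeated splitting ends in a small forest.

In $F'=\mathrm{Split}(F)$ the forks and the chosen tips lie in $b+q$ different components. Indeed, the highest point of the path between any two of them is a fork. The components of the tips have at least $r^6$ items. Apart from the component of $u_1$, each of these components has a root that occupied a slot of a fork in $F$. So $F$ can be recovered from $F'$ and the following **code**:

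- the number $b$ and the open words $u_1,\dots,u_b$;
- a list of $q$ components with at least $r^6$ items;
- the $b+q-1$ slots of the forks that receive these components and those of $u_2,\dots,u_b$;
- the roots that go in the other $\Delta b-(b+q-1)$ slots of the forks.

A *random code* for $F'$ chooses $b$, and then each other entry, uniformly from its range. An attempt below fails if no code can be formed.

> **Algorithm 2: Glue** (one attempt)
> 1. Draw $F'$ from $\nu$ restricted to small forests.
> 2. With probability $1/2$, return $F'$.
> 3. Draw a random code for $F'$, and let $P$ be its probability. Fail unless it is the code of a regular, non-small forest $F$ with $\mathrm{Split}(F)=F'$.
> 4. With probability $\rho=2\nu(F)/(P\,\nu(F'))$, set $F'\gets F$ and go to line 2. Otherwise fail.

**Lemma 4.** *An attempt of Glue succeeds with probability at least $1/2$, and its output then has distribution $\nu$ restricted to regular forests. Moreover $\nu(\mathrm{regular})\le2\nu(\mathrm{small})$.*

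*Proof.* We first check that $\rho\le1$. Let $F'$ have $m$ components, of which $H$ have at least $r^6$ items. Then $n/r^2\le m\le rn$ and $H\le n/r^5$. There are fewer than $m$ open words, so

$$1/P\le q\,m^b\,H^q\,(\Delta q)^{2q}\,m^{\Delta b-b-q+1}.$$

By (2) and Lemma 1(b),

$$\nu(F)/\nu(F')\le r^b(m-\Delta b)^{-\Delta b}\le2r^qm^{-\Delta b}.$$

Since $rH/m\le r^{-2}$ and $n\le r^{100}$, we get

$$\rho\le4q(\Delta q)^{2q}\,m\,(rH/m)^q\le4q(\Delta q)^{2q}/r\le1.$$

The attempt therefore moves from $\mathrm{Split}(F)$ to $F$ with probability exactly $\nu(F)/\nu(\mathrm{Split}(F))$. By induction on the number of splits, it visits every regular $F$ with probability $\nu(F)/\nu(\mathrm{small})$, and returns it with half that probability. The success probability is $\nu(\mathrm{regular})/(2\nu(\mathrm{small}))$. This number is at least $1/2$ and at most $1$. $\blacksquare$

Each move closes a word, so an attempt makes at most $n$ moves.

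### 4.4 Step 3: BlockGibbs

We now distribute the components of a forest among $N=\lfloor n/r^{15}\rfloor$ blocks. A **block** is a set of disjoint components, possibly empty, none of which is an isolated item. It must obey a capacity for each of the two kinds of item. If there are $n'$ items of a kind, a block may hold at most $(n'-n/(2r^2))/N$ of them. In particular it has at most $S=r^{16}$ items.

An **arrangement** is a sequence $\mathbf a=(a_1,\dots,a_N)$ of disjoint blocks. It defines a forest $F$ in which all unused items are isolated. The capacities guarantee that at least $n/(2r^2)$ items of each kind are unused.

**Lemma 5.** *Assign the non-isolated components of a small forest to blocks uniformly and independently. With probability at least $1/2$ all capacities are obeyed.*

*Proof.* The load of one kind in one block is a sum of independent terms in $[0,r^9]$. Its mean is at most $r^{16}$, so its variance is at most $r^{25}$. By regularity, the mean is at least $r^{13}/2$ below the capacity. Bernstein's inequality bounds the probability of overflow by $e^{-\Omega(r)}$. There are $2N$ loads. $\blacksquare$

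Let $M$ be the number of components in all blocks together. For $x>0$ define

$$\pi(\mathbf a)=(\Delta\ell)!\;N^{-M}\omega(F),\qquad \pi_x(\mathbf a)=x^{\ell}\,N^{-M}\omega(F).$$

The weight $\pi$ describes a forest drawn from $\nu$ and assigned at random to blocks, conditioned on the capacities. By Lemmas 2, 4 and 5, a sample from $\pi$ has a small forest with probability at least $1/8$. We reject the other samples. Lemmas 3 and 5, with $X$ the small forest and $Y$ the assignment, then remove the conditioning on capacities. So a sampler for $\pi$ provides line 1 of Glue.

The weight $\pi$ is within a factor $n+1$ of a mixture of the weights $\pi_x$. Appendix C uses this to reduce sampling from $\pi$ to sampling from $\pi_x$. The advantage of $\pi_x$ is that it is proportional to a product of *block weights*

$$w(a)=x^{-\#\text{closed words of }a}\;N^{-\#\text{components of }a}\;\omega(a).$$

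Only disjointness links the blocks.

> **Algorithm 3: BlockGibbs**$(x)$
> 1. Start with $N$ empty blocks.
> 2. Repeat: choose $i$ uniformly, and redraw $a_i$ with probability proportional to $w$ among the blocks disjoint from the others.

Appendix B shows how to redraw a block with an inside algorithm. The analysis of the chain needs only the fact that a block has no strong preference for any item.

**Lemma 6.** *Fix at most $N-1$ blocks. Draw a block $a$ disjoint from them with probability proportional to $w$. With $\theta=r^{19}/n$, all distinct items $u,v$ satisfy*

$$\Pr[u\in a]\le\theta,\qquad\Pr[u,v\in a]\le\theta^2.$$

*Proof.* Order the components of $a$ at random. The block is then an ordered shape with at most $S$ positions, each marked as a closed word, an open word or a blank, together with distinct items at these positions.

Condition on the shape and on the items at all positions but one. At least $n/(2r^2)-S\ge n/(4r^2)$ items can take the last position. Their weights are within a factor $r/4$ by Lemma 1(b). So each has conditional probability at most $r^3/n$. Now sum over positions and over ordered pairs of positions. $\blacksquare$

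Two independently drawn blocks thus collide with probability at most $\varepsilon=S\theta=r^{35}/n$. A direct coupling argument would need $N\varepsilon<1$, which fails. However, the number of items that two blocks share is the inner product of their indicator vectors. In the spectral analysis these inner products add up to a square, which can be discarded. The remaining terms only need

$$N\varepsilon^{3/2}\le r^{37.5}/\sqrt n=o(1). \tag{3}$$

**Lemma 7.** *For every $x>0$, BlockGibbs has stationary distribution $\pi_x$, non-negative eigenvalues, and spectral gap at least $1/(2N)$.*

The proof is in Appendix A. For the values of $x$ that we use, every arrangement has probability at least $2^{-n^{O(1)}}$. So $n^{O(1)}\log(1/\delta)$ steps give error at most $\delta$.

### 4.5 Removing the Bias

**Theorem 1.** *Consider a model of depth $k$ and range $B$ over $D_\Delta$ that has input size $L$ and satisfies (1). There is an unbiased sampler for $p$ with expected running time $L^{O(k)}$. For $0<\zeta<1$, the partition function can be estimated within a factor $1\pm\zeta$, with probability at least $3/4$, in expected time $L^{O(k)}\zeta^{-O(1)}$.*

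*In particular, for fixed $\Delta\ge2$ and $k$, both tasks take expected polynomial time if $B$ is any constant or if $B\le(\ln n)/(2000k)$.*

*Proof.* Compose the reductions of §§4.2–4.4 with BlockGibbs. The loops are nested to constant depth, and every rejection step succeeds with probability $n^{-O(1)}$. Stop each loop after a number of rounds polynomial in $n$ and $T$, and return a fixed tree if a rejection loop has not finished. By a union bound, this gives a sampler with error at most $2^{-T}$ that uses $(L^kT)^{O(1)}$ operations and rational draws. Let $\hat p$ be its output distribution.

The parameter $T$ affects only loop counters and the sample averages of Appendix C. So the sampler uses $s=(L^k\log T)^{O(1)}$ bits of memory. By propagating probabilities over its memory states, we can compute $\hat p$ exactly in time $2^{O(s)}T^{O(1)}$. We can also compute $p$ within this time by listing all trees. Choose $T=L^{Ck}$, with a constant $C$ so large that this time is at most $2^{T/2}$ and $T\ge2n^2$.

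Let $\eta=2^{-T/2}$. Every tree has $p(t)\ge2^{-n^2}\ge\eta$. Hence $\hat p(t)\le p(t)+\eta^2\le(1+\eta)p(t)$, and

$$p'=\frac{p-(1-\eta)\hat p}{\eta}$$

is a probability distribution. With probability $1-\eta$, run the approximate sampler. With probability $\eta$, compute $p'$ and sample from it. The output has distribution exactly $p$, and the expected time is $L^{O(k)}$.

For the partition function we use the standard telescoping product (Jerrum et al., 1986). When all factors equal $1$, Cayley's formula with prescribed valences gives

$$|D_\Delta|=(n-1)!\;[z^{n-1}]\Big(\sum_{j\le\Delta}z^j/j!\Big)^n.$$

Switch on the factors one at a time. Each ratio of consecutive partition functions is the mean of some $g_v\in[1,n]$ under a model that satisfies (1). Polynomially many samples estimate all $n+1$ ratios to relative error $\zeta/(4n)$ with probability at least $3/4$.

In the last statement, (1) holds for all but boundedly many $n$, and for those we list all trees. $\blacksquare$

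### 4.6 The Score Range Is Optimal up to a Constant

An instance of three-dimensional matching consists of three disjoint sets of size $m$ and a list of triples, each with one element from each set. Petrank (1994) proved that for some $\alpha>0$ it is NP-hard to distinguish instances that have $m$ disjoint triples from instances that have at most $(1-\alpha)m$.

**Theorem 2.** *There is a constant $C$ such that, for all fixed $\Delta\ge2$ and $k\ge1$, no polynomial-time sampler has error at most $1/2$ on all models of depth $k$ and range $C\ln n$ over $D_\Delta$, unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Take the $n=3m$ elements as words, and let $R=n^{\lceil4/\alpha\rceil}$. Set $g_u=R$ if the dependents of $u$ are exactly $\{v,v'\}$ for a triple $(u,v,v')$. All other factor values are $1$. The rewarded triples of any tree are disjoint.

If there are $m$ disjoint triples, attach each one below a leaf of the previous one. This gives a tree in $D_2$ of weight $R^m$. The trees with at most $(1-\alpha)m$ rewards then have total probability at most $n^nR^{-\alpha m}\le n^{-m}$. So the sampler exhibits more than $(1-\alpha)m$ disjoint triples with probability at least $1/2-o(1)$. On the other kind of instance it never does. $\blacksquare$

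## 5 Sampling Without a Valence Bound

In this section the distribution ranges over all dependency trees, and the bound on scores applies to each individual sibling or grandparent factor.

### 5.1 Sibling Models

A **sibling model of order $\sigma$** lists each word $h$ together with its dependents in sentence order, and pads both ends of the list with $\sigma-1$ boundary symbols. Every window of $\sigma$ consecutive entries contributes a factor in $[1,e^B]$ that depends on $h$ and the window. The ROOT edge contributes one more such factor. Up to normalization, this includes the second-order model of McDonald and Pereira (2006) with bounded scores.

High valence is so unlikely in these models that we can forbid it.

**Theorem 3.** *For all constants $\sigma$ and $B$, sibling models can be sampled in expected polynomial time with error $n^{-\Omega(\log\log n)}$.*

*Proof.* Moving a dependent from one word to another changes the weight by a factor of at most $R=e^{2\sigma B}$. Fix a word $h$, and let $Z_j$ be the total weight of the trees in which $h$ has valence $j$.

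In such a tree, at least $j-1$ dependents of $h$ have subtrees with at most $n/2$ words. Each of them can be moved to at least $n/2-1$ other words. Every resulting tree arises in at most $n$ ways. For $j\ge2$ and $n\ge4$ this gives $Z_j\le4RZ_{j-1}/(j-1)$. So the probability that some valence exceeds $\Delta$ is at most $n\sum_{j\ge\Delta}(4R)^j/j!$.

Take $\Delta=\lfloor c\ln n\rfloor$ for a constant $c>0$. This probability is then $n^{-\Omega(\log\log n)}$. Restricted to $D_\Delta$, the model has depth $1$ and range $(\Delta+\sigma)B$. Its factors have automata with $n^{O(\sigma)}$ states, where windows that occur in no tree get weight $1$. Condition (1) holds if $c$ is small, and Theorem 1 samples the restricted model exactly. $\blacksquare$

### 5.2 Grandparent Models

A **grandparent model** has one factor $\psi(g,h,d)$ for every path $g\to h\to d$ of words in the tree. Here the argument of §5.1 fails, because moving a word changes one factor for each of its dependents.

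This effect can be compounded. A mild preference gathers many words under a smaller set of heads. Those heads have many dependents, so their own preferences are stronger, and they can be gathered under a much smaller set. After $O(\log\log n)$ layers, single edges can be forced.

**Theorem 4.** *There is an absolute constant $R$ such that no polynomial-time sampler has error at most $1/2$ on all grandparent models with factors in $\{1,R\}$ and unrestricted valence, unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix D. By Theorem 1, the same models can be sampled without bias under any fixed valence bound $\Delta\ge2$.

## 6 Conclusion

Higher-order non-projective models of fixed depth and fixed valence bound can be sampled without bias in expected polynomial time at every constant interaction strength. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the problem becomes hard at a score range of order $\log n$. A valence bound is usually seen as a source of hardness in parsing. For grandparent models with a large constant score range, it is what makes sampling tractable.

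## Limitations

The results are asymptotic. We have not optimized the constants or the exponents, condition (1) holds only far beyond the length of real sentences, and we report no experiments. We do not prove that the usual Gibbs sampler, which changes one head at a time, mixes rapidly.

The tractable models have high entropy: no tree has probability above $e^{B(n+1)}/n!$. They correspond to the random weights setting of Stanojević (2022) more than to a confident trained parser. Finding their best tree remains NP-hard.

The constants in Theorems 1 and 2 are far apart. The sampler of Theorem 3 has a small bias. Theorem 4 does not cover grandparent models with a very small score range.

## A Proof that BlockGibbs Mixes Rapidly

Let $P_i$ be conditional expectation under $\pi_x$ given all blocks except $a_i$, and let $Q_i=I-P_i$. These are orthogonal projections. The transition operator is $\frac1N\sum_iP_i$, so the chain is reversible and has non-negative eigenvalues. It is irreducible because any block can be emptied.

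Since $\langle f,\sum_iQ_if\rangle=\sum_i\|Q_if\|^2$, Lemma 7 follows by applying the next inequality to eigenfunctions:

$$\Big\|\sum_iQ_if\Big\|^2\ge\frac12\sum_i\|Q_if\|^2. \tag{4}$$

Let $\mathbf 1_a$ be the indicator vector of the items of a block $a$, and let $|\cdot|$ denote the Euclidean length of a vector. Suppose $a$ is drawn as in Lemma 6. For any function $u$, Cauchy–Schwarz gives

$$\big|\mathbb E[u(a)\mathbf 1_a]\big|^2\le\sum_v\theta\,\mathbb E[u(a)^2\,1_{v\in a}]\le\varepsilon\,\mathbb E[u(a)^2]. \tag{5}$$

Define the vector-valued function $y_i=P_i[(Q_if)\,\mathbf 1_{a_i}]$. By (5), $\mathbb E|y_i|^2\le\varepsilon\|Q_if\|^2$. We claim that for $i\ne j$

$$\langle Q_if,Q_jf\rangle\ge\mathbb E[y_i\cdot y_j]-O(\varepsilon^{3/2})\big(\|Q_if\|^2+\|Q_jf\|^2\big). \tag{6}$$

Summing (6) over ordered pairs gives

$$\Big\|\sum_iQ_if\Big\|^2\ge\mathbb E\Big|\sum_iy_i\Big|^2+\big(1-\varepsilon-O(N\varepsilon^{3/2})\big)\sum_i\|Q_if\|^2.$$

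By (3), this implies (4).

**Reduction to two blocks.** It suffices to prove (6) conditionally on the other $N-2$ blocks. Write $a=a_i$ and $b=a_j$. Let $\mu$ be the distribution proportional to $w$ on the blocks disjoint from those $N-2$. Write $\mathbb E_a$ and $\mathbb E_b$ for independent averages under $\mu$.

Let $\chi(a,b)$ indicate that $a$ and $b$ are disjoint. Put $z(a)=\mathbb E_b\chi(a,b)$ and $\bar z=\mathbb E_az(a)$. By Lemma 6, both lie in $[1-\varepsilon,1]$. The conditional distribution of the pair is $\chi(a,b)\mu(a)\mu(b)/\bar z$. From now on $\mathbb E$, norms and inner products refer to this distribution. Its marginals are within a factor $1+O(\varepsilon)$ of $\mu$.

Subtract a constant so that $\mathbb Ef=0$, and set

$$f_1(a)=\mathbb E[f\mid a],\quad f_2(b)=\mathbb E[f\mid b],\quad h=f-f_1-f_2,\quad m^2=\|f_1\|^2+\|f_2\|^2.$$

Then $Q_if=f_1+h$ is orthogonal to $f_2$, and $Q_jf=f_2+h$ is orthogonal to $f_1$. Hence $\langle h,f_1\rangle=\langle h,f_2\rangle=-\langle f_1,f_2\rangle$, and

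$$\langle Q_if,Q_jf\rangle=\|h\|^2-\langle f_1,f_2\rangle. \tag{7}$$

**The collision term.** Let $\alpha_1=\mathbb E_a[f_1\mathbf 1_a]$ and $\alpha_2=\mathbb E_b[f_2\mathbf 1_b]$. By (5), both have length $O(\sqrt\varepsilon\,m)$.

Write $1-\chi=\mathbf 1_a\cdot\mathbf 1_b-e(a,b)$. The overcount $e$ is non-negative, and it is at most the number of pairs of items that the blocks share. By Lemma 6, its average over either argument is at most $S^2\theta^2=\varepsilon^2$. We have

$$-\bar z\,\langle f_1,f_2\rangle=\alpha_1\cdot\alpha_2-\mathbb E_a\mathbb E_b[e\,f_1f_2]-(\mathbb E_af_1)(\mathbb E_bf_2).$$

The middle term is $O(\varepsilon^2m^2)$, because $2|f_1f_2|\le f_1^2+f_2^2$. Since $\mathbb E_a[z(a)f_1]=0$, we have $\mathbb E_af_1=\mathbb E_a[(1-z(a))f_1]=O(\varepsilon m)$, and likewise for $f_2$. Therefore

$$-\langle f_1,f_2\rangle=\alpha_1\cdot\alpha_2+O(\varepsilon^2m^2). \tag{8}$$

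In particular $\langle f_1,f_2\rangle=O(\varepsilon m^2)$. As $f_1-f_2=Q_if-Q_jf$, it follows that

$$m^2=O(\|f_1-f_2\|^2)=O\big(\|Q_if\|^2+\|Q_jf\|^2\big). \tag{9}$$

**Replacing $\alpha_1,\alpha_2$ by $y_i,y_j$.** By definition, $y_i=\mathbb E_a[\chi\,(f_1+h)\mathbf 1_a]/z(b)$. So $y_i-\alpha_1=\mathbb E_a[u\mathbf 1_a]$, where

$$u=\frac{\chi}{z(b)}\,h+\Big(\frac{\chi}{z(b)}-1\Big)f_1.$$

For every $a$ we have $\mathbb E_b(\chi/z(b)-1)^2=O(\varepsilon)$. Thus $\mathbb E_a\mathbb E_b\,u^2=O(\|h\|^2+\varepsilon m^2)$. By (5),

$$\big(\mathbb E|y_i-\alpha_1|^2\big)^{1/2}=O(\sqrt\varepsilon\,\|h\|+\varepsilon m).$$

The same bound holds for $y_j-\alpha_2$. Since $\varepsilon$ is small,

$$\mathbb E[y_i\cdot y_j]-\alpha_1\cdot\alpha_2=O\big(\varepsilon m\|h\|+\varepsilon\|h\|^2+\varepsilon^{3/2}m^2\big)\le\|h\|^2+O(\varepsilon^{3/2}m^2).$$

Together with (7), (8) and (9), this proves (6). $\blacksquare$

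## B Redrawing One Block

We first allow available words to repeat within the block, except among siblings, and evaluate (2) on positions. Lemma 1(b) still holds, by our assumption on the input. The argument of Lemma 6 then shows that two given positions hold the same word with probability at most $r^3/n$. So a repetition occurs with probability at most $S^2r^3/n<1/2$. We reject such samples.

Write the relaxed block as a sequence of bracketed strings, one for each component. Omit the blanks, list dependents in sentence order, and mark each word as open or closed. Suppose $\beta$ blanks are available. A sequence whose closed words have valences $j_1,j_2,\dots$ uses $\beta'=\sum_i(\Delta-j_i)$ blanks. It stands for $(\beta)_{\beta'}\prod_i(\Delta)_{j_i}$ choices of slots and blanks, all of equal weight. Multiply $w$ by this number, and divide by the number of orderings of the components. After sampling a sequence with this weight, choose its slots and blanks uniformly.

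These weights are generated by a weighted context-free grammar. Expand (2) by giving each word one of three modes:

- outside $A$, with weight $1$;
- in $A$, with weight $G_v$;
- in $A$, with weight $-1$.

If a word or one of its $k-1$ nearest ancestors is in $A$, then the word must be closed and gets a factor $2$.

A nonterminal records a word and the modes of that word and of its $k$ nearest ancestors. It also records the states of their automata before and after reading the part of their patterns that the nonterminal spans, and the numbers of words and blanks in the span. Dependents are added from left to right, remembering their number and the last one. At the top we also count components, enforce the capacities, and apply the factors that depend on the totals.

The grammar has size $L^{O(k)}$, and the counters make it non-recursive. The inside algorithm computes exactly the total weight of the sequences with any given prefix, so we can sample one symbol at a time. The negative rule weights are harmless, because the total weight of each sequence is non-negative.

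## C From $\pi_x$ to $\pi$

Let $U(\ell)=(\Delta\ell)!$ and $x_m=U(m+1)/U(m)$. The numbers $x_m$ increase with $m$. So $U(m)x_m^{\ell-m}\le U(\ell)$, with equality at $m=\ell$. Hence

$$U(\ell)\le\widetilde U(\ell):=\sum_{m=0}^nU(m)\,x_m^{\ell-m}\le(n+1)\,U(\ell).$$

It suffices to sample with $\widetilde U$ in place of $U$ and to accept with probability $U(\ell)/\widetilde U(\ell)$.

Add to the numbers $x_m$ all powers of $1+1/n$ between $1$ and $x_n$. This gives values $\xi_1<\dots<\xi_J$, where $J=O(n\log^2n)$ and consecutive ratios are at most $1+1/n$. Write $\widetilde U(\ell)=\sum_j\gamma_j\xi_j^\ell$ with $\gamma_j\ge0$, and let $Y_j$ be the total weight of $\pi_{\xi_j}$. We must draw $j$ with probability proportional to $\gamma_jY_j$, and then sample from $\pi_{\xi_j}$.

The ratio $Y_{j+1}/Y_j$ is the mean of $(\xi_{j+1}/\xi_j)^\ell\in[1,e]$ under $\pi_{\xi_j}$. By Hoeffding's inequality, $O(J^2\log(J/\delta))$ samples for each ratio give estimates $\hat Y_j$ that are all within a factor $2$ of $Y_j/Y_1$, except with probability $\delta$.

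Now run the following chain on $j$. Draw an arrangement from $\pi_{\xi_j}$, and let $\ell$ be its number of open words. Propose each neighbour $j'=j\pm1$ in $\{1,\dots,J\}$ with probability $1/4$, and accept it with probability

$$\min\{1,\ (\xi_{j'}/\xi_j)^\ell\,\hat Y_j/\hat Y_{j'}\}.$$

This chain is reversible with respect to the weights $Y_j/\hat Y_j$, which are within a factor $4$ of each other. It is a lazy walk on a path, and each of its moves has probability $\Omega(1)$. So it reaches error $\delta$ in $O(J^2\log(J/\delta))$ steps.

Finally, accept the resulting $j$ with probability $\gamma_j\hat Y_j/\max_i\gamma_i\hat Y_i$. This happens with probability $\Omega(1/J)$. The estimates cancel, so an accepted $j$ has the required distribution up to the errors already counted.

## D Proof that Grandparent Models Are Hard

We reduce from maximum cut in simple graphs, which is NP-hard (Garey et al., 1976). Let the graph have at least one edge and $m$ vertices, with $m$ large. Let $\lambda$ be a large absolute integer constant, and put $R=\lambda^6$. Let $J$ be the least integer with $X:=\lambda^{2^J}\ge m^{20}$. Then $J\ge2$ and $X\le m^{40}$.

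**The model.** The words are:

- layers $A_0,\dots,A_{J-1}$ of sizes $a_j=X\lambda^{-2^j}$, so that $a_{J-1}=\sqrt X\ge m^{10}$;
- a layer $A_J$ of size $a_J\le m^4$, with $m^2$ words for every pair of an edge $uv$ and a side $i\in\{0,1\}$;
- $m+2$ *top words*, namely the vertices and two words $s_0,s_1$.

Thus $n\le X$. For $j<J$, the *intended heads* of a word in $A_j$ are the words of $A_{j+1}$. The intended heads of a word for $(uv,i)$ are $u$ and $v$. A word is *placed* if its head is an intended one. Let $x_j$ be the number of unplaced words in $A_j$.

A word in $A_j$ with $j<J$ earns the factor $R$ if it and its head are both placed. A word for $(uv,i)$ earns $R$ if it is placed and its grandparent is $s_i$. All other factors are $1$.

The *cut of a tree* separates the vertices whose head is $s_1$ from the other vertices. We show that the cut of a sampled tree is maximum with probability $1-o(1)$. A sampler with error at most $1/2$ then finds a maximum cut with probability at least $1/2-o(1)$, which proves the theorem.

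**An entropy bound.** Let $h_d$ be the number of intended heads of $d$, and put $h_d=1$ for top words. Let $E_j$ be the sum of $\ln(nR/h_d)$ over the top words and the layers $A_j,\dots,A_J$. Then $E_J=O(m^4\log m)$.

For $1\le i<J$, layer $A_i$ contributes at most $a_i(2^{i+1}+6)\ln\lambda$. Since $a_i=a_{i-1}\lambda^{-2^{i-1}}$, this is at most $a_{i-1}/200$ when $\lambda$ is large. Summing gives

$$E_j\le a_{j-1}/50\qquad(1\le j\le J). \tag{10}$$

**Repairs.** We will group trees by the heads of a set of *frozen* layer words. A *repair* of a group keeps these heads and gives every other layer word an intended head. It attaches each vertex to $s_0$ or $s_1$, attaches $s_1$ to $s_0$, and attaches $s_0$ to ROOT. If a frozen word had the head ROOT, it is moved to $s_0$ and remains unplaced.

In each use below, the intended heads of unfrozen words are unfrozen. So the unfrozen words form a tree under $s_0$. The frozen edges contain no cycle, and therefore every repair is a dependency tree. The frozen set can be read off a repair, so a tree is a repair of at most $n$ groups, according to which word was moved from ROOT. The repairs of all groups thus have total weight at most $nZ$.

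**The bottom layer.** The trees with $x_0>a_0/2$ have total weight at most $n^{a_0}R^{a_0/2}(nR)^{n-a_0}$. Repairs with no frozen words give $Z\ge(Ra_1)^{a_0}\prod_{d\notin A_0}h_d$. Since $n/a_1\le\lambda^2$, inequality (10) yields

$$\Pr[x_0>a_0/2]\le\lambda^{-a_0}e^{E_1}=o(1).$$

**The higher layers.** Fix $1\le j\le J$, and consider the trees with $x_{j-1}\le a_{j-1}/2$ and $x_j\ge\xi$. Freeze the layers below $A_{j-1}$ and the unplaced words of $A_{j-1}$. In one group and in its repairs, the frozen words earn the same total factor $W$. Let $y\ge a_{j-1}/2$ be the number of placed words in $A_{j-1}$.

Below, products range over the top words and the layers $A_j,\dots,A_J$. Ignoring acyclicity, the group has weight at most

$$W\,\big(R(a_j-\xi)+\xi\big)^y\prod_d(nR).$$

Its repairs have weight at least $W(Ra_j)^y\prod_dh_d$. Taking the ratio and summing over groups gives

$$\Pr[x_{j-1}\le a_{j-1}/2,\ x_j\ge\xi]\le n\exp\Big(E_j-\frac{\xi\,a_{j-1}}{4a_j}\Big).$$

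For $j<J$ take $\xi=a_j/2$. By (10), the bound is at most $n\exp(-m^{10}/10)$. For $j=J$ take $\xi=1$. The bound is then at most $n\exp(O(m^4\log m)-m^6/4)$. A union bound over the layers shows that $x_J=0$ with probability $1-o(1)$.

**The cut.** Consider the trees with $x_J=0$, and freeze $A_0,\dots,A_{J-1}$. Again the frozen words earn the same factor $W$ in a group and in its repairs.

Fix the heads of the top words, which can be done in at most $n^{m+2}$ ways. Take one word for $(uv,0)$ and one for $(uv,1)$, and sum over their intended heads. Together they contribute at most $(R+1)^2$ if the edge $uv$ is cut, and at most $4R$ if it is not. The repairs that realize a given cut attain these values.

Since $(R+1)^2/(4R)\ge2$, comparison with the repairs that realize a maximum cut gives

$$\Pr[x_J=0\text{ and the cut is not maximum}]\le n^{m+3}\,2^{-m^2}=o(1).\qquad\blacksquare$$
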